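\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hY}{\widehat{\mathbf{Y}}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\ha}{\widehat{\mathbf{a}}}
\newcommand{\tY}{\widetilde{\mathbf{Y}}}
\newcommand{\tQ}{\widetilde{\mathbf{Q}}}
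\newcommand{\ta}{\widetilde{\mathbf{a}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Qv}{\mathcal{Q}_v}

\begin{document}

\title{Systemic Optimal Risk Transfer Equilibrium\\ via Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short and elementary proof of the main theorem of Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis on the Systemic Optimal Risk Transfer Equilibrium (SORTE). Existence is proved under their standing assumptions on utilities and constraints. If the constraint set is closed under truncation, we obtain Pareto optimality and uniqueness of the pricing measures. If moreover the utilities are strictly concave, the whole equilibrium is unique. The original proof also uses strict concavity, and an example shows that it cannot be omitted from this last statement. The equilibrium is constructed by applying Fatou's Lemma twice along a single maximizing sequence. No minimax, separation or dual representation theorem is used, and the duality formula behind the original proof becomes a corollary.
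\end{abstract}

\parindent=0em
\parskip=0.4em

\section{Introduction}

We revisit the Systemic Optimal Risk Transfer Equilibrium (SORTE) of Biagini, Doldi, Fouque, Frittelli and Meyer-Brandis \cite{sorte}, and show how to construct it from first principles. We begin with an informal account. Precise statements follow in Sections \ref{secequil} and \ref{secproof}.

A \textbf{system} of $N$ \textbf{agents}, with utilities $u_1,\dots,u_N$, holds a \textbf{risk vector} $\bX=(X^1,\dots,X^N)$ and has a capital $A\in\R$ to distribute. An \textbf{allocation} $\bY$ is feasible if its components add up to $A$ and it lies in a given cone $\cB$. Its systemic utility is
\[
J(\bY):=\sum_{n=1}^N\E\left[u_n(X^n+Y^n)\right].
\]
A SORTE consists of a feasible allocation, a pricing measure $Q^n$ for each agent, and a split $\ba$ of the capital. Each $Y^n$ must be the best position that agent $n$ can buy with $a^n$, and the split must be the best one for the system at these prices.

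The natural candidate for $\bY$ is a maximizer of $J$, and the natural candidates for the densities of the $Q^n$ are the normalized marginal utilities. The difficulty is integrability. Pricing measures are defined by testing against allocations in an Orlicz heart $M^\Phi$, whereas the maximizer need not belong to $M^\Phi$. One has to prove that its marginal utilities do define pricing measures, that it is integrable under all pricing measures, and that it costs exactly $A$.

\begin{enumerate}
\item \textbf{The dual approach}

In \cite{sorte} a dual optimizer is obtained first, from Orlicz space duality, the extended Namioka--Klee Theorem and Rockafellar's theorem on conjugates of integral functionals. Two first order conditions for the dual problem then produce an allocation. A closure theorem, proved by Hahn--Banach separation, shows that this allocation is in $\cB$. A second duality, for fixed prices, gives optimality for the single agents.

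\item \textbf{The direct approach}

Here we take $A=0$, without loss of generality, and let $\pi$ be the supremum of $J$ over the feasible allocations in $M^\Phi$. Some maximizing sequence has an almost sure limit $\hY$, which is feasible because $\cB$ is closed in probability. Put $Z^n:=u_n'(X^n+\widehat Y^n)$ and let $v_n$ be the conjugate of $u_n$. Fatou's Lemma along the sequence gives
\begin{align}
\pi+\lambda\sum_{n=1}^N E_{Q^n}[\widehat Y^n]&\le J(\hY),\label{intro1}\\
\sum_{n=1}^N\E\left[v_n(Z^n)+Z^n(X^n+H^n)\right]&\le\pi,\label{intro2}
\end{align}
for all $\lambda>0$, all pricing vectors $\bQ$ and all feasible $\bH\in M^\Phi$, together with the integrability of every term. By \eqref{intro2}, $\bZ$ is a multiple of the density of a pricing vector. At these prices the cost of $\hY$ is at most zero by \eqref{intro1}, and at least zero by \eqref{intro1} and \eqref{intro2} combined. The equilibrium conditions then follow from concavity.
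\end{enumerate}

The key step is \eqref{intro2}. It is a first order condition at a limit point that is not yet known to be optimal, and it takes the place of the minimax theorem. The same lemma gives uniqueness of the prices when $\cB$ is closed under truncation. We use no result of \cite{sorte}, and the one compactness lemma that we need is proved in the Appendix.

\textbf{Review of literature:} The model, the assumptions and the theorems are those of \cite{sorte}, whose results we quote with the numbering of the arXiv version. They build on the risk exchange equilibrium of B\"uhlmann \cite{Buhlmann}, and the identification of prices with marginal utilities in risk exchanges goes back to Borch \cite{Borch}. Closedness under truncation, and the dominated convergence argument by which it is used, come from Biagini et al.\ \cite{bffm}; see also Lemma 4.15 in \cite{sorte}.

The closest later work is Doldi and Frittelli \cite{DF}. They already use a Koml\'os-type argument to construct the equilibrium, within a duality theory for multivariate Orlicz spaces. Their results also cover multivariate and non-differentiable utilities, which we do not treat.

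For a single investor, R\'asonyi \cite{Rasonyi} finds an optimizer from a maximizing sequence without introducing a dual problem, and so without producing an optimal pricing measure. S.~Biagini and \v{C}ern\'y \cite{BC} also start from a maximizing sequence, and use a Fenchel duality theorem to identify the utility of its limit. Budget constraints are usually passed to the limit by uniform integrability under an asymptotic elasticity condition, see Schachermayer \cite{S01} and Bouchard et al.\ \cite{BTZ}. Inequality \eqref{intro1} is a variant of that argument. In proving \eqref{intro2} we move an $\varepsilon$-maximizer by a step of size $\sqrt\varepsilon$, a choice of scales familiar from Ekeland's variational principle \cite{Ekeland}. The compactness lemma is a weak form of the theorem of Koml\'os \cite{Komlos}, and its proof follows the idea of Lemma A1.1 in Delbaen and Schachermayer \cite{DS}.

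\section{Notations}

We work on a probability space $(\Omega,\mathcal F,P)$ with expectation $\E$. Relations between random variables are understood $P$-a.s. Vectors are written in bold, $\be_1,\dots,\be_N$ are the unit vectors of $\R^N$, and cones contain the origin. For a vector $\bQ=(Q^1,\dots,Q^N)$ of probability measures $Q^n\ll P$ we write
\[
q^n:=\frac{\mathrm dQ^n}{\mathrm dP},\qquad \langle\bQ,\bY\rangle:=\sum_{n=1}^N E_{Q^n}[Y^n].
\]
The set of those $\bY\in(L^0(P))^N$ for which $\sum_n Y^n$ is a constant is denoted by $\cC_\R$.

Given concave increasing functions $u_n:\R\to\R$, set $v_n(y):=\sup_{x\in\R}\{u_n(x)-xy\}$ and
\[
u(\mathbf x):=\sum_{n=1}^N u_n(x^n),\qquad v(\mathbf y):=\sum_{n=1}^N v_n(y^n).
\]

An equilibrium is defined relative to a family $\mathscr Q$ of vectors $\bQ$ as above and a product $\cL=\cL^1\times\dots\times\cL^N$ of vector spaces, where $\R\subseteq\cL^n\subseteq L^1(P)\cap L^1(Q^n)$ for all $\bQ\in\mathscr Q$. Both will be specified in \eqref{defLQ}. Fix $\bX\in\cL$. For $\bY\in\cL$, $\bQ\in\mathscr Q$ and $a,A\in\R$ let
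\begin{align*}
J(\bY)&:=\E[u(\bX+\bY)],\\
U_n^{Q^n}(a)&:=\sup\left\{\E[u_n(X^n+Y)]\mid Y\in\cL^n,\ E_{Q^n}[Y]\le a\right\},\\
S^{\bQ}(A)&:=\sup\Big\{\sum_{n=1}^N U_n^{Q^n}(a^n)\ \Big|\ \ba\in\R^N,\ \sum_{n=1}^N a^n\le A\Big\}.
\end{align*}
Each $u_n$ has an affine majorant, so the expected utilities are well defined in $[-\infty,+\infty)$.

\section{On the notion of Equilibrium}\label{secequil}

\subsection{Pareto Allocation}

\begin{definition}
Let $\mathscr V\subseteq\cL$. An element $\hY\in\mathscr V$ is a \emph{Pareto allocation for} $\mathscr V$ if no $\bY\in\mathscr V$ satisfies $\E[u_n(X^n+Y^n)]\ge\E[u_n(X^n+\widehat Y^n)]$ for all $n$, with strict inequality for some $n$.
\end{definition}

\begin{remark}\label{rempareto}
Summing over $n$ shows that a maximizer of $J$ over $\mathscr V$ is a Pareto allocation for $\mathscr V$, provided that the maximum is finite.
\end{remark}

\subsection{Systemic Optimal Risk Transfer Equilibrium (SORTE)}

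Fix a set of constraints $\cB\subseteq\cC_\R$.

\begin{definition}[Definition 3.7 in \cite{sorte}]\label{defsorte}
A \textbf{SORTE} with budget $A\in\R$ is a triple $(\bY,\bQ,\ba)\in\cL\times\mathscr Q\times\R^N$ such that:

1) $Y^n$ attains the supremum defining $U_n^{Q^n}(a^n)$, for every $n$;

2) $\ba$ attains the supremum defining $S^{\bQ}(A)$;

3) $\bY\in\cB$ and $\sum_{n=1}^N Y^n=A$.
\end{definition}

The following hypotheses are in force from now on.

\begin{assumption}[Assumption 3.10 in \cite{sorte}]\label{A00}
$\,$
\begin{enumerate}
\item[(a)] \textbf{Utilities}: each $u_n:\R\to\R$ is concave, strictly increasing and differentiable. The ratio $u_n(x)/x$ tends to $+\infty$ as $x\to-\infty$ and to $0$ as $x\to+\infty$. For every $n$ and every probability density $q$,
\begin{equation}\label{RAE}
\text{if }\E[v_n(\lambda q)]\text{ is finite for one }\lambda>0,\text{ it is finite for all }\lambda>0.
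\end{equation}
\item[(b)] \textbf{Constraints}: the set $\cB\subseteq\cC_\R$ is a convex cone, it is closed under convergence in probability, and $\R^N+\cB=\cB$.
\end{enumerate}
\end{assumption}

By (a), $u_n'$ is continuous and strictly positive, while $v_n$ is bounded below by $u_n(0)$ and finite on $(0,+\infty)$. We will repeatedly use Fenchel's inequality:
\begin{equation}\label{fenchel}
u_n(x)\le v_n(y)+xy,\qquad\text{with equality if and only if }y=u_n'(x).
\end{equation}

The next two statements correspond to Theorems 3.12 and 3.13 in \cite{sorte}. In both, Assumption \ref{A00} holds, $A\in\R$, $\bX$ belongs to the Orlicz heart $M^\Phi$, and $(\cL,\mathscr Q)$ is the pair chosen in \cite{sorte} and recalled in \eqref{defLQ}.

\begin{theorem}\label{TH1}
There is a SORTE whose pricing measures are all equivalent to $P$.
\end{theorem}

\begin{theorem}\label{TH2}
Let $\cB$ be closed under truncation (Definition \ref{deftrunc}). Then all SORTEs have the same pricing measures, and their allocations are Pareto optimal. If in addition the utilities are strictly concave, there is exactly one SORTE.
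\end{theorem}

The detailed versions are Theorems \ref{thmexists} and \ref{thmunique} below.

\begin{remark}
Strict concavity is not listed in Assumption 3.10 of \cite{sorte}, but it is invoked there in the proof of uniqueness (Theorem 4.17). Without it the allocation need not be unique, see Section \ref{sectoy}.
\end{remark}

\section{Proof of Theorem \ref{TH1} and Theorem \ref{TH2}}\label{secproof}

We first fix the spaces. The elementary facts quoted in Items 1 and 3 are checked in Appendix \ref{secorlicz}.

\begin{enumerate}
\item With $\phi_n(x):=u_n(0)-u_n(-|x|)$, let $M^\Phi:=M^{\phi_1}\times\dots\times M^{\phi_N}$, where
\[
M^{\phi_n}:=\{\xi\in L^0(P)\mid\E[\phi_n(c\xi)]<+\infty\text{ for all }c>0\}.
\]
This is a vector space between $(L^\infty(P))^N$ and $(L^1(P))^N$. If $\bH\in M^\Phi$, then $|\bH|:=(|H^1|,\dots,|H^N|)\in M^\Phi$ and $u(\bH)$ is integrable. Throughout, $\bX\in M^\Phi$.

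\item For $A\in\R$, let $\cB_A:=\{\bY\in\cB\mid\sum_n Y^n\le A\}$ and $\pi(A):=\sup_{\cB_A\cap M^\Phi}J$.

\item The set $\Qv$ of \emph{pricing vectors} consists of the vectors $\bQ$ of probability measures $Q^n\ll P$ such that
\begin{equation}\label{defQv}
\E[v(\bq)]<+\infty\qquad\text{and}\qquad\langle\bQ,\bH\rangle\le0\quad\text{for all }\bH\in\cB_0\cap M^\Phi.
\end{equation}
The first condition gives $M^{\phi_n}\subseteq L^1(Q^n)$, so the second makes sense. It also implies the requirement $\bq\in L^{\Phi^*}$ that appears in \cite{sorte}. Note that $(P,\dots,P)\in\Qv$.

\item We take
\begin{equation}\label{defLQ}
\mathscr Q:=\Qv,\qquad\cL^n:=\{Y\in L^0(P)\mid E_{Q^n}[|Y|]<+\infty\text{ for all }\bQ\in\Qv\}.
\end{equation}
By Item 3, $M^\Phi\subseteq\cL\subseteq(L^1(P))^N$.

\item For a nonnegative random vector $\bZ$, let $D(\bZ):=\E[v(\bZ)+\bZ\cdot\bX]$. The integrand is at least $u(\bX)$ by \eqref{fenchel}, so $D(\bZ)\in(-\infty,+\infty]$.
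\end{enumerate}

\subsection{Scheme of the proof}

\begin{enumerate}
\item After a reduction to $A=0$, Lemma \ref{lemlimit} produces $\hY$ as the limit of a maximizing sequence.
\item Lemma \ref{lembudget} proves \eqref{intro1}, so that $\hY$ is affordable under every pricing vector.
\item Lemma \ref{lemmarginal} proves \eqref{intro2}, so that the marginal utilities at $\hY$ define a pricing vector.
\item Theorem \ref{thmexists} combines the two inequalities. Theorem \ref{thmunique} applies Lemma \ref{lemmarginal} once more, to the budget set of an arbitrary SORTE.
\end{enumerate}

\subsection{Direct Approach}

\begin{remark}\label{remreduce}
Let $\mathbf b:=(A/N,\dots,A/N)$. The substitution of $(\bX+\mathbf b,\bY-\mathbf b,\ba-\mathbf b,0)$ for $(\bX,\bY,\ba,A)$ preserves terminal wealths and all the constraints, and does not affect $\cL$ or $\Qv$. Hence \emph{in all proofs we take $A=0$}, and we write $\pi:=\pi(0)$. Consider the convex cone
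\[
\cK:=\Big\{\bH\in\cB\cap M^\Phi\ \Big|\ \sum_{n=1}^N H^n=0\Big\},
\]
which contains all the vectors $\be_i-\be_j$. Any $\bH\in\cB_0\cap M^\Phi$ is dominated componentwise by $\bH-(\sum_n H^n)\be_1\in\cK$. Therefore $\pi=\sup_{\cK}J$, and in \eqref{defQv} it is enough to test $\bH\in\cK$.
\end{remark}

\begin{lemma}\label{lemlimit}
The value $\pi$ is finite. There are $\bY_k\in\cK$, $k\ge1$, with $J(\bY_k)\ge\pi-k^{-2}$, that converge a.s.\ to some $\hY\in\cB$ with $\sum_n\widehat Y^n=0$.
\end{lemma}

\begin{proof}
Taking $y=\frac12$ and $y=\frac32$ in \eqref{fenchel}, we find a constant $c$ such that $u_n(x)\le c+x-\frac12|x|$ for all $n$ and $x$. Thus
\[
J(\bY)\le Nc+\sum_{n=1}^N\E[X^n]-\frac12\sum_{n=1}^N\E[|X^n+Y^n|]\qquad\text{for }\bY\in\cK.
\]
So $-\infty<J(\mathbf 0)\le\pi<+\infty$, and the decreasing nonempty convex sets $\{\bY\in\cK\mid J(\bY)\ge\pi-k^{-2}\}$ are bounded in $(L^1(P))^N$. Lemma \ref{lemcompact} provides the sequence. Its limit has zero sum, and lies in $\cB$ because $\cB$ is closed in probability.
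\end{proof}

We fix such a sequence $(\bY_k)$ and its limit $\hY$.

\begin{lemma}\label{lembudget}
We have $\hY\in\cL$, $\pi\le J(\hY)<+\infty$, and $\langle\bQ,\hY\rangle\le0$ for all $\bQ\in\Qv$.
\end{lemma}

\begin{proof}
Fix $\bQ\in\Qv$ and $\lambda>0$. The variables $q^nX^n$ are integrable, and so are the $v_n(\lambda q^n)$ by \eqref{RAE}. By \eqref{fenchel},
\[
G^n(\bY):=v_n(\lambda q^n)+\lambda q^n(X^n+Y^n)-u_n(X^n+Y^n)\ge0.
\]
Since $\langle\bQ,\bY_k\rangle\le0$, we have $\sum_n\E[G^n(\bY_k)]\le D(\lambda\bq)-J(\bY_k)$. Fatou's Lemma gives
\begin{equation}\label{fatou1}
0\le\sum_{n=1}^N\E[G^n(\hY)]\le D(\lambda\bq)-\pi<+\infty.
\end{equation}
Hence $\lambda q^n\widehat Y^n-u_n(X^n+\widehat Y^n)$ is integrable for every $n$. Using this for $\lambda=1$ and $\lambda=2$, we see that $q^n\widehat Y^n$ and $u_n(X^n+\widehat Y^n)$ are both integrable. As $\bQ$ was arbitrary, $\hY\in\cL$. We may now cancel $D(\lambda\bq)$ in \eqref{fatou1} to get
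\[
\pi+\lambda\langle\bQ,\hY\rangle\le J(\hY)<+\infty.
\]
Letting $\lambda\downarrow0$ and $\lambda\uparrow+\infty$ yields the two remaining claims.
\end{proof}

We state the next lemma for a general cone, since it will also serve for uniqueness.

\begin{lemma}\label{lemmarginal}
Let $\cC\subseteq\cL$ be a convex cone such that $s:=\sup_{\cC}J$ is finite. Suppose that $\mathbf W_k\in\cC$ satisfy $J(\mathbf W_k)\ge s-k^{-2}$ and converge a.s.\ to $\mathbf W\in(L^0(P))^N$. Put $\bZ:=\nabla u(\bX+\mathbf W)$. Then:
\begin{enumerate}
\item[(i)] $D(\bZ)\le s$;
\item[(ii)] $v_n(Z^n)$ and $Z^nH^n$ are integrable, for all $n$ and all $\bH\in M^\Phi$;
\item[(iii)] $\E[\bZ\cdot\bH]\le0$ for all $\bH\in\cC\cap M^\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bH\in\cC\cap M^\Phi$ and set
\[
R_k:=k\,u\Big(\bX+\mathbf W_k+\frac1k(\bH-\mathbf W_k)\Big)-(k-1)\,u(\bX+\mathbf W_k).
\]
By concavity $R_k\ge u(\bX+\bH)$, which is integrable. As $(1-\frac1k)\mathbf W_k+\frac1k\bH\in\cC$,
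\[
\E[R_k]\le ks-(k-1)(s-k^{-2})\le s+\frac1k.
\]
By the mean value theorem and the continuity of $\nabla u$, almost surely
\[
R_k\longrightarrow u(\bX+\mathbf W)+\bZ\cdot(\bH-\mathbf W)=v(\bZ)+\bZ\cdot(\bX+\bH),
\]
where the last step is the equality case of \eqref{fenchel}. Fatou's Lemma gives
\begin{equation}\label{fatou2}
\E[v(\bZ)+\bZ\cdot(\bX+\bH)]\le s\qquad\text{for all }\bH\in\cC\cap M^\Phi.
\end{equation}
The choice $\bH=\mathbf 0$ proves (i), and shows that $v(\bZ)+\bZ\cdot\bX$ is integrable. For an arbitrary $\bH\in M^\Phi$, inequality \eqref{fenchel} at the point $\bX-|\bH|$ reads
\[
\sum_{n=1}^N Z^n|H^n|\le v(\bZ)+\bZ\cdot\bX-u(\bX-|\bH|).
\]
Since $Z^n>0$, each $Z^nH^n$ is integrable. In particular $\bZ\cdot\bX$ is integrable, hence so is $v(\bZ)$, and so is each of its summands $v_n(Z^n)\ge u_n(0)$. This proves (ii). For (iii), replace $\bH$ by $t\bH$ in \eqref{fatou2} and let $t\uparrow+\infty$.
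\end{proof}

\subsection{Main results}

\begin{theorem}\label{thmexists}
Let Assumption \ref{A00} hold, let $(\cL,\mathscr Q)$ be given by \eqref{defLQ}, and let $\bX\in M^\Phi$ and $A\in\R$. There are a SORTE $(\hY,\hQ,\ha)$ with budget $A$ and a number $\widehat\lambda>0$ such that
\begin{equation}\label{formulas}
\widehat\lambda\,\frac{\mathrm d\widehat Q^n}{\mathrm dP}=u_n'(X^n+\widehat Y^n),\qquad\widehat a^n=E_{\widehat Q^n}[\widehat Y^n],\qquad n=1,\dots,N.
\end{equation}
In particular $\widehat Q^n\sim P$ for all $n$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lemlimit} and \ref{lembudget}, $\hY$ belongs to $\cL$ and satisfies condition 3) of Definition \ref{defsorte}.

\textbf{STEP 1 (Prices)}

Apply Lemma \ref{lemmarginal} to the cone $\cK$ and the sequence $(\bY_k)$, so that $s=\pi$ and $\bZ=\nabla u(\bX+\hY)$. By (ii), each $Z^n>0$ is integrable. By (iii) with $\bH=\be_i-\be_j$, all the $Z^n$ have the same mean $\widehat\lambda>0$. So the first formula in \eqref{formulas} defines probability measures $\widehat Q^n\sim P$. The first condition in \eqref{defQv} follows from (ii) and \eqref{RAE}, and the second from (iii) and Remark \ref{remreduce}. Thus $\hQ\in\Qv$, and we can define $\ha$ by \eqref{formulas}.

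\textbf{STEP 2 (Budget)}

Lemma \ref{lembudget}, the equality case of \eqref{fenchel} and Lemma \ref{lemmarginal} (i) give
\[
\pi\le J(\hY)=D(\bZ)+\widehat\lambda\langle\hQ,\hY\rangle\le D(\bZ)\le\pi.
\]
Therefore
\begin{equation}\label{values}
J(\hY)=D(\bZ)=\pi,\qquad\sum_{n=1}^N\widehat a^n=\langle\hQ,\hY\rangle=0.
\end{equation}

\textbf{STEP 3 (Optimality)}

For $Y\in\cL^n$, concavity gives $u_n(X^n+Y)\le u_n(X^n+\widehat Y^n)+Z^n(Y-\widehat Y^n)$, whence
\begin{equation}\label{tangent}
\E[u_n(X^n+Y)]\le\E[u_n(X^n+\widehat Y^n)]+\widehat\lambda\big(E_{\widehat Q^n}[Y]-\widehat a^n\big).
\end{equation}
This proves condition 1). It also shows that $U_n^{\widehat Q^n}(a^n)\le U_n^{\widehat Q^n}(\widehat a^n)+\widehat\lambda(a^n-\widehat a^n)$ for every $\ba\in\R^N$. Summing over $n$ and using $\sum_n\widehat a^n=0$, we obtain condition 2).
\end{proof}

The second theorem requires one more property of the constraints.

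\begin{definition}[\cite{bffm}; Definition 4.13 in \cite{sorte}]\label{deftrunc}
The set $\cB$ is \emph{closed under truncation} if for every $\bY\in\cB$ there is $\mathbf c\in\R^N$, with $\sum_n c^n=\sum_n Y^n$, such that for all large integers $m$
\[
\bY_{(m)}:=\bY1_{\{\max_n|Y^n|<m\}}+\mathbf c\,1_{\{\max_n|Y^n|\ge m\}}\in\cB.
\]
\end{definition}

\begin{theorem}\label{thmunique}
In the setting of Theorem \ref{thmexists}, let $\cB$ be closed under truncation, and let $(\tY,\tQ,\ta)$ be any SORTE with budget $A$. Then $\tQ=\hQ$, and $\tY$ is a Pareto allocation for each of the sets
\[
\mathscr V_1:=\cL\cap\cB_A,\qquad\mathscr V_2:=\{\bY\in\cL\mid\langle\hQ,\bY\rangle\le A\}.
\]
If the utilities are strictly concave, then $(\tY,\tQ,\ta)=(\hY,\hQ,\ha)$.
\end{theorem}

\begin{proof}
$\,$

\textbf{STEP 1 (Pareto optimality)}

If $\bY\in\mathscr V_1$, then for large $m$ the bounded vector $\bY_{(m)}$ belongs to $\cB_0\cap M^\Phi$, so that $\langle\hQ,\bY_{(m)}\rangle\le0$. Dominated convergence, with bound $|\bY|+|\mathbf c|$, gives $\langle\hQ,\bY\rangle\le0$. Hence $\tY\in\mathscr V_1\subseteq\mathscr V_2$. Summing \eqref{tangent} over $n$ shows that $\hY$ maximizes $J$ over $\mathscr V_2$.

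Now consider the convex cone $\cC:=\{\bY\in\cL\mid\langle\tQ,\bY\rangle\le0\}$. For $\bY\in\cC$, conditions 1) and 2) for $(\tY,\tQ,\ta)$ give
\[
J(\bY)\le\sum_{n=1}^N U_n^{\widetilde Q^n}\big(E_{\widetilde Q^n}[Y^n]\big)\le S^{\tQ}(0)=J(\tY)\le J(\hY)=\pi.
\]
Since $\hY\in\cC$ by Lemma \ref{lembudget}, it follows that
\begin{equation}\label{samevalue}
\sup_{\cC}J=J(\hY)=J(\tY)=\sup_{\mathscr V_2}J=\pi.
\end{equation}
So $\tY$ maximizes $J$ over both $\mathscr V_1$ and $\mathscr V_2$, and Remark \ref{rempareto} applies.

\textbf{STEP 2 (Uniqueness of the prices)}

By \eqref{samevalue}, Lemma \ref{lemmarginal} applies to $\cC$ and the constant sequence $\mathbf W_k=\hY$. For $F\in\mathcal F$, take $\bH=(1_F-\widetilde Q^n(F))\be_n\in\cC\cap M^\Phi$ in (iii). In view of \eqref{formulas}, we get $\widehat Q^n(F)\le\widetilde Q^n(F)$. The same holds for the complement of $F$, so $\widehat Q^n=\widetilde Q^n$.

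\textbf{STEP 3 (Uniqueness of the allocation)}

Let the utilities be strictly concave. If $\tY\ne\hY$, their midpoint would be an element of $\mathscr V_2$ with $J>\pi$, contradicting \eqref{samevalue}. So $\tY=\hY$. The budget constraints then give $\widetilde a^n\ge E_{\widehat Q^n}[\widehat Y^n]=\widehat a^n$ for all $n$, and $\sum_n\widetilde a^n\le0=\sum_n\widehat a^n$. Hence $\ta=\ha$.
\end{proof}

This completes the proof of Theorems \ref{TH1} and \ref{TH2}. In \cite{sorte} the equilibrium is described through the optimizers of a pair of dual problems (Theorem 4.5 there). That description follows from what we have already proved, without closedness under truncation.

\begin{corollary}\label{cordual}
In the setting of Theorem \ref{thmexists}, let $\overline{\cB_A}$ be the set of those $\bY\in\cL$ with $\langle\bQ,\bY\rangle\le A$ for all $\bQ\in\Qv$. Then
\[
\pi(A)=\max_{\bY\in\overline{\cB_A}}J(\bY)=\min_{\lambda>0,\ \bQ\in\Qv}\Big(\lambda\big(\langle\bQ,\bX\rangle+A\big)+\E[v(\lambda\bq)]\Big).
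\]
The maximum is attained at $\hY$, and $(\widehat\lambda,\hQ)$ is the only minimizer.
\end{corollary}

\begin{proof}
By Lemma \ref{lembudget}, $\hY\in\overline{\cB_0}$. The sum of the inequalities \eqref{tangent}, together with \eqref{values}, gives $J\le J(\hY)=\pi$ on $\overline{\cB_0}$. For $A=0$ the quantity to be minimized is $D(\lambda\bq)$. It is at least $\pi$ by \eqref{fatou1}, and equals $\pi$ at $(\widehat\lambda,\hQ)$ by \eqref{values}. If $D(\lambda\bq)=\pi$, then every $G^n(\hY)$ in \eqref{fatou1} vanishes, so $\lambda\bq=\nabla u(\bX+\hY)$ by \eqref{fenchel}. Taking expectations gives $\lambda=\widehat\lambda$, and then $\bQ=\hQ$.
\end{proof}

\section{A toy Example}\label{sectoy}

Assumption \ref{A00} and closedness under truncation do not by themselves make the allocation unique.

\begin{example}
Let $\Omega$ be a single point, $N=2$, $\cB=\R^2$, $\bX=\mathbf 0$, $A=0$, and
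\[
u_1(x)=u_2(x)=\begin{cases}-e^{-x-1},&x\le-1,\\ x,&-1\le x\le1,\\ 2-e^{1-x},&x\ge1.\end{cases}
\]
The only probability density is $q=1$, so \eqref{RAE} is trivial. The rest of Assumption \ref{A00} holds by inspection, and $\cB$ is closed under truncation. We have $U_n^P(a)=u_n(a)\le a$, with equality for $|a|\le1$, and so $S^{(P,P)}(0)=0$. Therefore $\bY=\ba=(t,-t)$ and $\bQ=(P,P)$ form a SORTE for every $t\in[-1,1]$.
\end{example}

\appendix

\section{Appendix}

\subsection{Orlicz Spaces and Utility Functions}\label{secorlicz}

The function $\phi_n$ is finite, even and convex, and $\phi_n(x)\ge u_n'(0)|x|$. Hence $M^{\phi_n}$ is a vector space, it is stable under absolute values, and $L^\infty(P)\subseteq M^{\phi_n}\subseteq L^1(P)$. For $\xi\in M^{\phi_n}$ the variable $u_n(\xi)$ is integrable, because
\[
u_n(0)-\phi_n(\xi)\le u_n(\xi)\le u_n(0)+u_n'(0)\xi.
\]

Let $q\ge0$ satisfy $\E[v_n(q)]<+\infty$. By \eqref{fenchel}, $q|\xi|\le v_n(q)-u_n(-|\xi|)$, so $q\xi$ is integrable for all $\xi\in M^{\phi_n}$. Moreover, the conjugate Young function satisfies
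\[
\phi_n^*(y)=\sup_{x\ge0}\{xy+u_n(-x)\}-u_n(0)\le v_n(y)-u_n(0),\qquad y\ge0.
\]
Thus $\E[\phi_n^*(q)]<+\infty$, and $q$ lies in the Orlicz space $L^{\phi_n^*}$. This last fact is needed only to see that \eqref{defQv} defines the same set $\Qv$ as in \cite{sorte}.

\subsection{An auxiliary result}

The following lemma is well known, see \cite{Komlos} and \cite{DS}. We write $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{lemcompact}
Let $C_1\supseteq C_2\supseteq\dots$ be nonempty convex subsets of $(L^1(P))^N$ with $M:=\sup_{\bY\in C_1}\E[\|\bY\|]<+\infty$. Then there are $\bY_k\in C_k$ that converge a.s.\ to an $\R^N$-valued random vector.
\end{lemma}

\begin{proof}
The function $f(\mathbf x):=\sqrt{1+\|\mathbf x\|^2}$ is strictly convex, and $m_k:=\inf_{\bY\in C_k}\E[f(\bY)]$ increases to some $m\le1+M$. Choose $\bY_k\in C_k$ with $\E[f(\bY_k)]\le m+1/k$, and put
\[
\Delta(\mathbf x,\mathbf y):=\frac{f(\mathbf x)+f(\mathbf y)}2-f\Big(\frac{\mathbf x+\mathbf y}2\Big)\ge0.
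\]
For $l\ge k$ the midpoint of $\bY_k$ and $\bY_l$ is in $C_k$, so $\E[\Delta(\bY_k,\bY_l)]\le m-m_k+1/k$. Given $\varepsilon,r>0$, the continuous function $\Delta$ is bounded below by some $\delta>0$ on the compact set $\{\|\mathbf x\|\le r,\ \|\mathbf y\|\le r,\ \|\mathbf x-\mathbf y\|\ge\varepsilon\}$. By Markov's inequality,
\[
\sup_{l\ge k}P(\|\bY_k-\bY_l\|\ge\varepsilon)\le\frac{2M}r+\frac{m-m_k+1/k}\delta.
\]
Letting first $k$ and then $r$ tend to infinity, we see that $(\bY_k)$ is Cauchy in probability. Hence some subsequence $(\bY_{k_j})_j$ converges a.s., and $\bY_{k_j}\in C_{k_j}\subseteq C_j$.
\end{proof}

\end{document}
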